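# A short proof of consistency for the empirical orthant-based tail value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the empirical lower and upper orthant tail value-at-risk (TVaR) are strongly consistent. It applies to independent, identically distributed observations of a nonnegative random vector in any dimension $d\ge2$, at each point where the measure is defined. No smoothness or moment condition is needed, and the limit may be infinite. This is the main result of Beck and Mailhot [*ESAIM: Probab. Stat.* **22** (2018) 163–177] for the estimator defined there. Their theorem can also be read as a claim about every continuous, uniformly consistent estimator of the distribution function. We show that this claim is false, and that it holds exactly when one partial mean converges. For continuous risks with finite mean, the multilinear estimator meets this condition.

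## 1. Introduction

Capital requirements for a loss $X$ are commonly based on its value-at-risk (VaR), which is a quantile, or on its tail value-at-risk (TVaR),

$$\mathrm{TVaR}_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_u(X)\,\mathrm du .$$

For dependent losses that cannot be pooled, Embrechts and Puccetti [10] replaced the quantile by a level set of the joint cumulative distribution function (cdf) or survival function (sf). Cossette *et al.* [6, 7] developed this idea into the lower and upper orthant VaR and TVaR.

Beck and Mailhot [3] proposed plug-in estimators of the orthant TVaR and stated their strong consistency [3, Thm. 3.7]. Theirs is the only proof we know of. It starts from the convergence of level sets in Hausdorff distance, due to Cuevas *et al.* [8] and Di Bernardino *et al.* [9], which requires truncation and conditions on the gradient and Hessian of the cdf. It then deduces pointwise convergence of the orthant VaR and appeals to dominated convergence. Bairakdar *et al.* [2] also work in Hausdorff distance for the related range value-at-risk.

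In one dimension, consistency is well understood. Acerbi and Tasche [1] derive it from a strong law for linear functions of order statistics; see also Brazauskas *et al.* [4]. The work closest to ours is that of Wei and Zitikis [14] and Gribkova *et al.* [12]. They write a difference of integrated quantiles as a difference of integrated cdf's plus a remainder, which they bound through the estimated quantile. For fixed levels and finite means, [12, Cor. 3.1] gives a necessary and sufficient condition for convergence in probability. Part (ii) of our theorem is an almost sure counterpart for the orthant TVaR, where the upper level is itself estimated.

Our proof integrates *below* the level $\alpha$ instead of above it. Up to normalization, the orthant TVaR is a mean minus an integral of the cdf over a bounded interval. The strong law of large numbers handles the first term and uniform convergence handles the second. No convergence of quantiles or level sets is used, and there is no tail to dominate. The decomposition is not new in one dimension, where it is the familiar relation between TVaR and the Lorenz curve, whose empirical version was studied by Goldie [11]. Our contribution is to show that it settles the orthant problem in a few lines.

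The statement of [3, Thm. 3.7] needs some care. Its estimator is defined through the empirical cdf $F_n$, but its hypotheses require $F_n$ to be continuous, which an empirical cdf never is. We therefore treat both possible readings.

- If $F_n$ is the empirical cdf of an independent, identically distributed (iid) sample, we prove the conclusion without any of the regularity hypotheses.
- If $F_n$ is an arbitrary continuous, uniformly consistent estimator, the statement is false. The same proof gives the exact condition under which it holds.

Section 2 defines the measures and records an elementary identity. Section 3 defines the estimators and proves the theorem. Section 4 treats the multilinear estimator, the counterexample and the discretized estimator, and Section 5 concludes.

## 2. Notation and preliminaries

Let $\mathbf X=(X_1,\dots,X_d)$ take values in $\mathbb R_+^d$, with cdf $F$ and sf $\bar F(\boldsymbol x)=\mathbb P(\mathbf X>\boldsymbol x)$. Inequalities between vectors are componentwise. The subscript $\setminus i$ deletes the $i$th coordinate, and $F_{\setminus i}$ is the cdf of $\mathbf X_{\setminus i}$. Throughout, we fix $\alpha\in(0,1)$, an index $i$ and a point $\boldsymbol x_{\setminus i}\in\mathbb R_+^{d-1}$. We write $(t,\boldsymbol x_{\setminus i})$ for the vector obtained by inserting $t$ in position $i$.

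We use two classical results, both valid with probability one (wp1).

- **Glivenko–Cantelli theorem.** The empirical cdf of an iid sample in $\mathbb R^k$ converges uniformly to the true cdf.
- **Strong law of large numbers.** Averages of iid nonnegative random variables converge to their mean, whether it is finite or not.

For a nondecreasing function $G:[0,\infty)\to[0,1]$, put $G^{-1}(u)=\inf\{t\ge0:G(t)\ge u\}$, with $\inf\emptyset=\infty$. The following standard identity computes one area in two ways.

**Lemma 2.1.** *For every $a\in[0,1]$,*

$$\int_0^aG^{-1}(u)\,\mathrm du=\int_0^\infty\big(a-G(t)\big)^+\,\mathrm dt .$$

*Proof.* The set $\{t\ge0:G(t)<u\}$ is an interval of length $G^{-1}(u)$. By Tonelli's theorem, both sides equal the area of $\{(t,u):t\ge0,\ G(t)<u<a\}$. $\square$

### 2.1. Lower orthant tail value-at-risk

Let $A=\{\mathbf X_{\setminus i}\le\boldsymbol x_{\setminus i}\}$, and set

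$$G(t)=F(t,\boldsymbol x_{\setminus i})=\mathbb P(X_i\le t,\,A),\qquad p=F_{\setminus i}(\boldsymbol x_{\setminus i})=\mathbb P(A).$$

Then $G(t)$ increases to $p$ as $t\to\infty$. We define the partial mean

$$\mu=\int_0^\infty\big(p-G(t)\big)\,\mathrm dt=\mathbb E[X_i\mathbf 1_A]\in[0,\infty].$$

**Definition 2.2.** The lower orthant VaR at level $u$ is $\underline{\mathrm{VaR}}_{u,\boldsymbol x_{\setminus i}}(\mathbf X)=G^{-1}(u)$. When $p>\alpha$, the lower orthant TVaR is

$$\underline{\mathrm{TVaR}}_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)=\frac1{p-\alpha}\int_\alpha^pG^{-1}(u)\,\mathrm du. \tag{2.1}$$

**Remark 2.3.** In [3, 7], this measure is introduced as $\mathbb E[X_i\mid X_i>v,\,A]$, where $v=G^{-1}(\alpha)$. If $p\le\alpha$, the conditioning event is null and the measure is undefined. If $p>\alpha$ and $X_i$ has no atoms, as under the hypotheses of [3], the two definitions agree. Indeed, $G(v)=\alpha$ gives $\mathbb P(X_i>v,\,A)=p-\alpha$, and Lemma 2.1 with $a=p$ and $a=\alpha$ gives

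$$\int_\alpha^pG^{-1}(u)\,\mathrm du=v(p-\alpha)+\int_v^\infty\big(p-G(t)\big)\,\mathrm dt=\mathbb E\big[X_i\mathbf 1_{\{X_i>v\}\cap A}\big].$$

### 2.2. Upper orthant tail value-at-risk

**Definition 2.4.** The upper orthant VaR at level $u$ is

$$\overline{\mathrm{VaR}}_{u,\boldsymbol x_{\setminus i}}(\mathbf X)=\inf\{t\ge0:\bar F(t,\boldsymbol x_{\setminus i})\le1-u\},$$

and the upper orthant TVaR is

$$\overline{\mathrm{TVaR}}_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)=\frac1{1-\alpha}\int_\alpha^1\overline{\mathrm{VaR}}_{u,\boldsymbol x_{\setminus i}}(\mathbf X)\,\mathrm du. \tag{2.2}$$

Note that (2.2) is (2.1) with $G(t)$ replaced by $1-\bar F(t,\boldsymbol x_{\setminus i})$ and $p$ replaced by $1$.

## 3. Estimation of the multivariate orthant TVaR

### 3.1. Lower orthant TVaR

Let $F_n$ and $F_{n,\setminus i}$ be random cdf's that estimate $F$ and $F_{\setminus i}$. For $t\ge0$, set

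$$G_n(t)=F_n(t,\boldsymbol x_{\setminus i}),\qquad p_n=F_{n,\setminus i}(\boldsymbol x_{\setminus i}),\qquad \mu_n=\int_0^\infty\big(p_n-G_n(t)\big)^+\,\mathrm dt .$$

**Definition 3.1** ([3, Eq. (3.1)])**.** The estimator of the lower orthant TVaR is

$$\underline{\mathrm{TVaR}}^n_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)=\frac1{p_n-\alpha}\int_\alpha^{p_n}G_n^{-1}(u)\,\mathrm du \tag{3.1}$$

if $p_n>\alpha$, and $0$ otherwise.

In the *empirical case*, $F_n$ and $F_{n,\setminus i}$ are the empirical cdf's of iid copies $\mathbf X^{(1)},\dots,\mathbf X^{(n)}$ of $\mathbf X$. Put $W_k=X_i^{(k)}\mathbf 1\{\mathbf X^{(k)}_{\setminus i}\le\boldsymbol x_{\setminus i}\}$. Then $p_n-G_n(t)=n^{-1}\sum_k\mathbf 1\{W_k>t\}$, and integrating over $t$ gives

$$\mu_n=\frac1n\sum_{k=1}^nW_k,\qquad\text{where }\ \mathbb E[W_k]=\mu. \tag{3.2}$$

### 3.2. Upper orthant TVaR

**Definition 3.2** ([3, Eq. (3.2)])**.** The estimator $\overline{\mathrm{TVaR}}^n_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)$ is obtained by replacing $\bar F$ with the empirical sf $\bar F_n$ in Definition 2.4.

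### 3.3. Consistency

All limits below are taken in $[0,\infty]$.

**Theorem 3.3.** *Let $F$ be any cdf on $\mathbb R_+^d$, and suppose that $p>\alpha$.*

*(i) In the empirical case,*

$$\underline{\mathrm{TVaR}}^n_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)\xrightarrow[n\to\infty]{wp1}\underline{\mathrm{TVaR}}_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X). \tag{3.3}$$

*(ii) For any estimators with $\|F_n-F\|_\infty\to0$ and $p_n\to p$ wp1, (3.3) holds if and only if $\mu_n\to\mu$ wp1.*

*Proof.* We first prove (ii). Choose $M$ with $G(M)>\alpha$. Wp1, for all large $n$, we have $G_n(M)>\alpha$ and $p_n>\alpha$. Then $(\alpha-G)^+$ and $(\alpha-G_n)^+$ vanish beyond $M$. Write $\int_\alpha^p=\int_0^p-\int_0^\alpha$, do the same for $p_n$, and apply Lemma 2.1 to each term:

$$\begin{aligned}
(p-\alpha)\,\underline{\mathrm{TVaR}}_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)&=\mu-\int_0^M\big(\alpha-G(t)\big)^+\mathrm dt,\\
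(p_n-\alpha)\,\underline{\mathrm{TVaR}}^n_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)&=\mu_n-\int_0^M\big(\alpha-G_n(t)\big)^+\mathrm dt .
\end{aligned}\tag{3.4}$$

The two integrals are finite and differ by at most $M\|F_n-F\|_\infty$, which tends to $0$. Since $p_n-\alpha\to p-\alpha>0$, this proves (ii).

In the empirical case, the hypotheses of (ii) hold by the Glivenko–Cantelli theorem, and $\mu_n\to\mu$ by (3.2) and the strong law. This proves (i). $\square$

The argument carries over to the upper orthant.

**Corollary 3.4.** *For an iid sample from any distribution on $\mathbb R_+^d$,*

$$\overline{\mathrm{TVaR}}^n_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)\xrightarrow[n\to\infty]{wp1}\overline{\mathrm{TVaR}}_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X).$$

*Proof.* Take $p=p_n=1$, $G(t)=1-\bar F(t,\boldsymbol x_{\setminus i})$ and $G_n(t)=1-\bar F_n(t,\boldsymbol x_{\setminus i})$. These are the true and empirical cdf's of $X_i\mathbf 1\{\mathbf X_{\setminus i}>\boldsymbol x_{\setminus i}\}$, and $\mu$ and $\mu_n$ become its true and sample means. Hence $\|G_n-G\|_\infty\to0$ and $\mu_n\to\mu$ wp1, and (3.4) gives the result. $\square$

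For smoothed estimators, the condition in (ii) can be checked on a single margin, by the usual double application of Fatou's lemma.

**Corollary 3.5.** *Suppose that $p>\alpha$ and $\mathbb E[X_i]<\infty$. Let $F_n$ be a cdf on $\mathbb R_+^d$ with margin $F_{n,\setminus i}$, and let $\nu_n$ be the mean of its $i$th margin. If, wp1, $\|F_n-F\|_\infty\to0$ and $\limsup_n\nu_n\le\mathbb E[X_i]$, then (3.3) holds.*

*Proof.* Uniform convergence passes to the margins, so $p_n\to p$. For large $n$, $\nu_n$ is finite, and $\mu_n$ and $\nu_n-\mu_n$ are the integrals over $t\ge0$ of the $F_n$-probabilities of

$$\{\boldsymbol y:y_i>t,\ \boldsymbol y_{\setminus i}\le\boldsymbol x_{\setminus i}\}\quad\text{and}\quad\{\boldsymbol y:y_i>t,\ \boldsymbol y_{\setminus i}\not\le\boldsymbol x_{\setminus i}\}.$$

For each $t$, these converge to the corresponding $F$-probabilities. Fatou's lemma gives $\liminf\mu_n\ge\mu$ and $\liminf(\nu_n-\mu_n)\ge\mathbb E[X_i]-\mu$. The second inequality and the hypothesis on $\nu_n$ give $\limsup\mu_n\le\mu$. Theorem 3.3(ii) now applies. $\square$

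## 4. Examples

The three examples below relate Theorem 3.3 to the other versions of the estimator that arise in [3]. In each, $p>\alpha$.

### 4.1. The multilinear estimator

The continuous estimator used in [3, Sect. 4.1] is based on the multilinear extension $C_n^*$ of the empirical copula; see Nešlehová [13]. Let $F$ be continuous with $\mathbb E[X_i]<\infty$, and let the sample be iid, so that wp1 there are no ties. If $R_{kj}$ is the rank of $X_j^{(k)}$, then $C_n^*$ is the copula that spreads mass $1/n$ uniformly over each cube $\prod_j\big((R_{kj}-1)/n,\ R_{kj}/n\big]$.

Let $\hat F_n$ be the empirical cdf, with margins $\hat F_{n,j}$, and set

$$F_n(\boldsymbol y)=C_n^*\big(H_{n,1}(y_1),\dots,H_{n,d}(y_d)\big).$$

Here $H_{n,j}$ is either the true $j$th margin or the linear interpolation of $\hat F_{n,j}$ between $0$ and the successive order statistics. We take $F_{n,\setminus i}$ to be the margin of $F_n$.

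Using $\hat F_{n,j}$ in place of $H_{n,j}$ would give $\hat F_n$ itself. Since a copula is $1$-Lipschitz in each argument,

$$\|F_n-\hat F_n\|_\infty\le\sum_{j=1}^d\|H_{n,j}-\hat F_{n,j}\|_\infty\xrightarrow[n\to\infty]{wp1}0,$$

and so $\|F_n-F\|_\infty\to0$ wp1. The $i$th margin of $F_n$ is $H_{n,i}$. With the true margin, $\nu_n=\mathbb E[X_i]$. With interpolation, $H_{n,i}\ge\hat F_{n,i}$, so $\nu_n$ is at most the sample mean. In both cases, Corollary 3.5 gives strong consistency.

### 4.2. A continuous estimator that fails

We show that the hypotheses of [3, Thm. 3.7] do not imply (3.3) for a general $F_n$. Let $d=i=2$, and let $\Phi$ be the cdf with density $t^2e^{-t}/2$ on $(0,\infty)$, whose mean is $3$. Define

$$F(y_1,y_2)=\Phi(y_1)\Phi(y_2),\qquad F_n(y_1,y_2)=\Big(1-\frac1n\Big)F(y_1,y_2)+\frac1n\,F\Big(y_1,\frac{y_2}n\Big).$$

Contaminations of this kind are the standard way to show that TVaR is not robust; see Cont *et al.* [5].

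Each $F_n$ is a continuous cdf, $\|F_n-F\|_\infty\le1/n$, and the first margin of $F_n$ is exactly $\Phi$. The remaining hypotheses concern $F$, and they also hold.

- **Smoothness.** $F$ is twice continuously differentiable on $\mathbb R^2$, with bounded gradient and Hessian.
- **Gradient bounded away from zero.** Since $F$ is Lipschitz, for small $r,\zeta>0$ there are constants with $0<a\le F\le b<1$ on the $\zeta$-neighbourhood of $\{|F-\alpha|\le r\}$. At a point of this neighbourhood, the smaller coordinate $s$ satisfies $a\le\Phi(s)\le\sqrt b$. It therefore lies in a fixed compact subset of $(0,\infty)$, on which $\Phi'\ge c>0$. The partial derivative of $F$ in that coordinate is at least $ac$.
- **Nonempty truncated level sets.** If $\Phi(T_1)^2>\alpha+r$, every level set of $F$ with level within $r$ of $\alpha$ meets the diagonal of $[0,T_1]^2$.

Now fix $x_1$ with $p=\Phi(x_1)>\alpha$. Then $p_n=p$, $\mu=3p$ and $\mu_n=3p(2-1/n)$. By (3.4),

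$$\underline{\mathrm{TVaR}}^n_{\alpha,x_1}(\mathbf X)\xrightarrow[n\to\infty]{}\underline{\mathrm{TVaR}}_{\alpha,x_1}(\mathbf X)+\frac{3p}{p-\alpha}.$$

The step that fails in [3] is the domination. The dominating function proposed there involves $G^{-1}(u)$ for $u>p$, where it is infinite. No integrable substitute exists in general, because uniform convergence of $F_n$ does not control $G_n^{-1}(u)$ for $u$ near $p_n$.

### 4.3. The discretized estimator

In computations, [3] replaces the integral (3.1) by the sum

$$S_{n,m}=\frac1m\sum_{j=1}^mG_n^{-1}\Big(\alpha+\frac jm(p_n-\alpha)\Big),$$

with $m$ large. Consider the empirical case, with $p_n>\alpha$. The function $G_n^{-1}$ is nonnegative and nondecreasing, and $G_n^{-1}(p_n)=\max_{k\le n}W_k$. Comparing left and right Riemann sums gives

$$\underline{\mathrm{TVaR}}^n_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)\ \le\ S_{n,m}\ \le\ \underline{\mathrm{TVaR}}^n_{\alpha,\boldsymbol x_{\setminus i}}(\mathbf X)+\frac1m\max_{k\le n}W_k .$$

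If $\mu<\infty$, the strong law gives $W_n/n\to0$, and hence $\max_{k\le n}W_k/n\to0$ wp1. If $\mu=\infty$, the lower bound already tends to the infinite limit. Thus $S_{n,m_n}$ is strongly consistent whenever $m_n\ge cn$ for some $c>0$.

Some growth of $m$ is needed in general. If $m$ is fixed and $W_1$ is unbounded, then $S_{n,m}\ge\max_{k\le n}W_k/m\to\infty$ wp1, even when the TVaR is finite.

## 5. Conclusion

For iid samples of nonnegative risks, the empirical orthant TVaR is strongly consistent at each point where the measure is defined. The proof needs only an area identity, the Glivenko–Cantelli theorem and the strong law of large numbers. For other uniformly consistent estimators of the cdf, the same two lines (3.4) show that the lower orthant estimator is consistent exactly when the partial mean $\mu_n$ converges to $\mu$. Smoothness of $F$ and continuity of $F_n$ are neither needed for this nor sufficient.
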